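# Which Transformers Allow Real-Time Personalization? A Complete Classification of Attention Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer-based recommender scores each item in the context of the others shown with it. Choosing the best $k$ out of $n$ items is then a combinatorial problem that must be solved for every arriving user. An, Li, Nemala and Visotsky asked for which transformers this can be done near-optimally in time sub-linear in $n$. They gave a sufficient condition: a single softmax layer of low dimension and low non-negative rank.

We give a necessary and sufficient condition, valid for Lipschitz transformers of any fixed depth. Every normalized attention mechanism with non-negative scores and item biases has one of four types, determined by three families of two-valued matrices. Under the Exponential Time Hypothesis, the types have four different complexities: an efficient approximation scheme (for fixed value dimension), a polynomial scheme but no efficient one, a quasi-polynomial scheme but no polynomial one, and APX-hardness. Real-time personalization after polynomial preprocessing is possible exactly for the first two types, where a user in $\mathbb R^d$ can be served in time $O(d\log n+k)$. Linear attention with a fixed number of features, bounded-norm softmax, soft-capped softmax and ordinary softmax realize the four types, in this order.

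## 1. Introduction

A personalization system learns a preference model offline and optimizes against it whenever a user arrives. With an embedding model, this optimization is a nearest-neighbor search. A transformer can also express how recommended items affect one another, but the value of an item then depends on the whole recommended set. The choice of architecture thus decides whether the model can be optimized at all.

**Real-Time Personalization with Simple Transformers.** An et al. (2025) formulated this problem and solved it for *simple transformers*, which have one softmax layer. Their algorithm is sub-linear in the catalog size when three conditions hold: queries and keys have bounded norm, their dimension is $o(\log n)$, and the attention matrix is close to one of constant non-negative rank. They also showed, by reductions from clique and knapsack problems, that some restriction is needed.

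**Beyond Sufficient Conditions.** These results do not locate the boundary of tractability. Transformers are usually deeper than one layer, and they use a variety of attention mechanisms. The two questions that motivate An et al. therefore remain open in their full form:

1. **Fast Optimization:** Exactly which attention mechanisms permit near-optimal recommendations in real time, and does the answer change with depth?
2. **Modeling Power:** Exactly which interactions between items must a model give up in return?

### 1.1 Our Contributions

**A Classification of Attention Mechanisms.** We identify a mechanism with the set of score matrices it can produce. Three families of matrices determine its complexity. The mechanism is *selective* if it can produce all identity matrices. It is *universal* if it can produce every matrix over some two values. It *compares* if it can produce the two-valued matrices of the relation $=$ or of the relation $\le$.

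**Theorem 1 (Informal).** *For Lipschitz transformers of any fixed depth, finding a $(1-\epsilon)$-optimal set has the following complexity.*

| Type | The mechanism | Achievable time | Ruled out |
|---|---|---|---|
| I | does not compare | $\varphi(\epsilon)\,n^{O(1)}$, for fixed value dimension | |
| II | compares, but is neither universal nor selective | $n^{\varphi(\epsilon)}$ | $\varphi(\epsilon)\,n^{O(1)}$ |
| III | is universal, but not selective | $n^{\varphi(\epsilon)\log n}$ | $n^{\varphi(\epsilon)}$ |
| IV | is selective | exponential | quasi-polynomial time |

*In Types I and II, polynomial preprocessing suffices to serve each user in time $O(d\log n+k)$. In Types III and IV, it does not suffice even for polynomial response time.*

This answers both questions. A model can be optimized in real time if and only if it gives up two abilities: looking up one key among arbitrarily many, and storing an arbitrary table of pairwise interactions. The boundary is the same at every fixed depth.

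**Standard Mechanisms.** We determine the types of linear attention (Katharopoulos et al. 2020), softmax with bounded queries and keys as in query-key normalization (Henry et al. 2020), soft-capped softmax (Gemma Team 2024) and ordinary softmax. Normalization and soft-capping both keep the logits bounded. Yet when the head dimension is unrestricted, the first permits real-time personalization and the second does not.

### 1.2 Literature Review

**Optimization over Transformers.** The closest work is An et al. (2025). We use their objective, their outline of enumeration followed by LP rounding, and their device of an extra reference item in reductions. Ataei (2026) studies the complexity of certifying an attention head under perturbations of given tokens.

**Attention Mechanisms.** Alman and Song (2023) and Gupta et al. (2025) study the cost of evaluating attention, and Liberty et al. (2026) give nearly optimal coresets for bounded-norm softmax. There the tokens are given, whereas we must choose them. Rux et al. (2026) measure the expressiveness of a kernel by its *capacity*, the size of the largest identity matrix it approximates. Our selective mechanisms are those whose capacity is infinite once biases are allowed.

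**Approximation Schemes and Classification Theorems.** Guessing a sample of the optimum and rounding a linear program goes back to Arora et al. (1999). Related enumeration methods appear in Alon et al. (2013) and Barman (2015). Our theorem is modeled on classifications of constraint satisfaction problems (Khanna et al. 2001), with item biases playing the role of the free unary costs in Kolmogorov and Živný (2013).

**Tools.** We use sensitivity sampling (Langberg and Schulman 2010, Feldman and Langberg 2011), a counting argument of Alon et al. (1997), and a Ramsey argument in the style of Ding et al. (1996). Random projection followed by table lookup comes from nearest-neighbor search (Indyk and Motwani 1998, Ailon and Chazelle 2009).

## 2. Model

### 2.1 Attention Classes

**Definition 1 (Attention Class).** An *attention class* is a non-empty set $\mathcal W$ of finite non-negative matrices that is closed under

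- (C1) selecting rows and columns, in any order and with repetition;
- (C2) multiplying a row or a column by a positive number;
- (C3) entrywise limits.

A kernel $\psi\ge0$ *generates* the class of all limits of matrices $(\alpha_i\beta_j\psi(q_i,k_j))$ with $\alpha_i,\beta_j>0$. Condition (C1) says that a catalog may be any list of query-key pairs. Row scaling disappears when attention is normalized. Column scaling gives each item a bias, like an attraction weight in a logit model. Proposition 5 treats mechanisms without biases.

**Definition 2 (Types).** An attention class $\mathcal W$

- is *selective* if it contains the identity matrix $I_m$ for every $m$;
- is *universal* if, for some $a\ne b$, it contains every matrix with entries in $\{a,b\}$;
- *compares* if, for some $a\neq b$ and some relation ${\sim}\in\{=,\le\}$, it contains for every $m$ the $m\times m$ matrix whose $(i,j)$ entry is $b$ if $j\sim i$ and $a$ otherwise.

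The class has Type IV if it is selective. Otherwise it has Type III if it is universal, Type II if it compares but is not universal, and Type I if it does not compare.

Selective classes and universal classes both compare, so every class has exactly one type.

**Proposition 1.** *Fix $R,c>0$. The classes generated by the following kernels have the types shown.*

| Kernel | Fixed dimension $d_{kq}\ge2$ | Unrestricted dimension |
|---|---|---|
| Linear: $q^\top k$ with $q,k\ge0$ | I | IV |
| Bounded-norm: $\exp(q^\top k)$ with $\lVert q\rVert,\lVert k\rVert\le R$ | I | II |
| Soft-capped: $\exp(c\tanh(q^\top k/c))$ | II | III |
| Softmax: $\exp(q^\top k)$ | IV | IV |

The proof is in Appendix A.

### 2.2 Transformers

Let $\mathbb B$ and $\mathbb B_v$ be the Euclidean unit balls of $\mathbb R^d$ and $\mathbb R^{d_v}$, where $d_v\le d$. Given scores $W\in\mathbb R_{\ge0}^{n\times n}$, values $v_j\in\mathbb B_v$ and weights $x\in\mathbb R^n_{\ge0}$, define

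$$Z_i(x)=\sum_j x_jW_{ij},\qquad \mathrm{Att}_i(x)=\frac{\sum_jx_jW_{ij}v_j}{Z_i(x)},$$

with $\mathrm{Att}_i(x)=0$ if $Z_i(x)=0$. We identify a set $S\subseteq[n]$ with its indicator vector.

**Definition 3 ($\mathcal W$-Transformer).** A transformer of depth $L$ consists of initial states $h_i^0\in\mathbb B$ and, for each layer $\ell\in[L]$, of score, value and update maps

$$w^\ell_{ij}:\mathbb B\times\mathbb B\to\mathbb R_{\ge0},\qquad V_j^\ell:\mathbb B\to\mathbb B_v,\qquad \Phi_i^\ell:\mathbb B\times\mathbb B_v\to\mathbb B.$$

On a set $S$, layer $\ell$ computes

$$W_{ij}=w_{ij}^\ell(h_i^{\ell-1},h_j^{\ell-1}),\qquad v_j=V_j^\ell(h_j^{\ell-1}),\qquad h_i^\ell=\Phi_i^\ell\big(h_i^{\ell-1},\mathrm{Att}_i(S)\big).\tag{1}$$

It is a *$\mathcal W$-transformer* if $(w^\ell_{ij}(h_i,h_j))_{i,j}\in\mathcal W$ for every $\ell$ and all $h_1,\dots,h_n\in\mathbb B$.

We write $h_i^\ell(S)$ for the resulting states. They are defined for all items, but only items of $S$ influence others. The update maps include residual connections and feed-forward blocks. A layer with $H$ heads can be simulated, after rescaling, by $H$ single-head layers that keep their outputs in extra coordinates.

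### 2.3 Optimization

Each item has a reward function $f_i:\mathbb R\to\mathbb R_{\ge0}$. For a user $u\in\mathbb B$ and a budget $k\le n$, the problem is

$$\mathrm{OPT}=\max_{S\subseteq[n],\ |S|\le k}F_u(S),\qquad F_u(S)=\sum_{i\in S}f_i\big(u^\top h_i^L(S)\big).\tag{Main}$$

Call $g\ge0$ *$\Lambda$-log-Lipschitz* if $g(z)\le e^{\Lambda\lVert z-z'\rVert}g(z')$ for all $z,z'$. For $\Lambda\ge1$, an instance is *$\Lambda$-regular* if, in each argument, the maps $V_j^\ell,\Phi_i^\ell$ are $\Lambda$-Lipschitz and the maps $w_{ij}^\ell,f_i$ are $\Lambda$-log-Lipschitz.

Some such condition is necessary. Without it, a reward can test whether uniform attention returns exactly zero, and deciding whether $\mathrm{OPT}>0$ is Subset Sum. Regularity leaves the following freedom.

- First-layer scores can be treated as constants, so they are unrestricted. The simple transformers of An et al. are the case $L=1$, $w_{ij}=\exp(q_i^\top k_j)$ and $\Phi_i(h,z)=z$.
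- Later softmax layers are regular whenever queries and keys are bounded Lipschitz functions of the state.
- Rewards may be logistic, softplus or exponential functions multiplied by arbitrary item prices.
- Lipschitz rewards with values in $[-1,1]$ are covered with additive error $3\epsilon k$. To see this, add $k$ items with zero scores and zero reward, and then add $2$ to every reward.

In upper bounds, we do not track bit precision. Arithmetic and evaluations of the given maps have unit cost, and linear programs take polynomial time. For each $\epsilon$, an algorithm may have finitely many constants depending on $\mathcal W$ built in. Randomized algorithms succeed with probability at least $9/10$ for each fixed user.

### 2.4 Hardness

We use the Exponential Time Hypothesis (ETH) for randomized algorithms: for some $\delta>0$, 3-SAT on $m$ variables cannot be solved in time $O(2^{\delta m})$. Propositions 2 and 3 use the numbers $a,b$ of Definition 2. If their ratio is not efficiently computable, ETH is to be read in its non-uniform form, so that digits can be supplied as advice.

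All three results hold with $L=\Lambda=d=d_v=1$.

**Proposition 2.** *Assume ETH. If $\mathcal W$ has Type II, there is no constant $c$ such that Problem (Main) can be $(1-\epsilon)$-approximated in time $O_\epsilon(n^c)$ for every $\epsilon>0$.*

**Proposition 3.** *Assume ETH. If $\mathcal W$ has Type III, then for some $\epsilon>0$, a $(1-\epsilon)$-approximation requires time $n^{\tilde\Omega(\log n)}$.*

**Proposition 4.** *There is an absolute $\epsilon>0$ such that $(1-\epsilon)$-approximation is NP-hard for every class of Type IV.*

The proofs are in Appendix B. Propositions 3 and 4 use only non-decreasing rewards, as in An et al., while Proposition 2 uses non-monotone ones.

## 3. Main Result

**Theorem 1.** *Fix an attention class $\mathcal W$, a depth $L$, a constant $\Lambda\ge1$ and $\epsilon\in(0,1)$. Consider the task of finding a feasible $S$ with $F_u(S)\ge(1-\epsilon)\mathrm{OPT}$ for $\Lambda$-regular $\mathcal W$-transformers of depth $L$. Implicit constants depend only on $\mathcal W,L,\Lambda,\epsilon$, and lower bounds assume ETH.*

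1. *In Type I, the task can be solved deterministically in time $\varphi\cdot n^{cL}\,\mathrm{poly}(d)$. Here $c$ depends only on $\mathcal W$, and $\varphi$ depends only on $\mathcal W,L,\Lambda,d_v,\epsilon$.*
2. *In Types I and II, it can be solved in randomized time $n^{O(1)}\mathrm{poly}(d)$ for unrestricted $d_v$. In Type II, the exponent cannot be made independent of $\epsilon$, even if $d_v=1$.*
3. *In Type III, it can be solved in randomized time $n^{O(\log n)}\mathrm{poly}(d)$. For small $\epsilon$, it requires time $n^{\tilde\Omega(\log n)}$.*
4. *In Type IV, it is NP-hard for small $\epsilon$.*

*The running times in parts 2 and 3 can be spent on preprocessing, before any user is known. Each user is then served in time $O(d\log n+k)$ and $O(d\log^2n+k)$, respectively.*

*Consequently, polynomial preprocessing and response time $O(d\log n+k)$ are achievable for every $\epsilon$ if and only if $\mathcal W$ is neither selective nor universal.*

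We add four remarks.

- The algorithms see only the given maps. They need no factorization or feature representation of the attention matrix.
- Matrices of rank at most $r$ form a class of Type I. For a simple transformer and a given user, one may replace $v_j$ by $u^\top v_j$, so that $d_v=1$. Part 1 thus ranks a candidate set with an exponent independent of $\epsilon$. The ranking phase of An et al. has an exponent of order $r_+^2/\epsilon$, where $r_+$ is the non-negative rank. Their knapsack lower bound does not conflict with this, since its rewards have unbounded slope.
- Our preprocessing is a polynomial of high degree, whereas An et al. can use any nearest-neighbor structure. By Proposition 2, the degree must grow as $\epsilon\to0$ in every class of Type II.
- The boundary of NP-hardness can also be located without biases, as the next proposition shows.

**Proposition 5.** *Let $\mathcal W$ be closed under (C1), (C3) and row scaling only. If it is selective, the conclusion of Proposition 4 holds. Otherwise the task of Theorem 1 can be solved in randomized time $n^{O(\log^4n)}\mathrm{poly}(d)$.*

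The proof is in Appendix E. Under ETH, a kernel without biases is therefore APX-hard to optimize exactly when its capacity, in the sense of Rux et al. (2026), is infinite.

The main algorithm has two phases.

**Phase One (Sketching).** For each layer, we guess a few weighted items that attract the same attention as the optimal set. Running the network on these guesses predicts a final state, and hence a reward, for every item in the catalog.

**Phase Two (Ranking).** We look for a set that has a large predicted reward and makes the predictions come true. The latter requirement is convex. It involves every query in the catalog, and the absence of the forbidden patterns lets us preserve all these constraints when rounding.

## 4. Algorithm and Proof of Main Theorem

The lower bounds in Theorem 1 are Propositions 2–4. They apply to data structures too, since preprocessing followed by one query is an algorithm. We now prove the upper bounds. Throughout this section, $\mathcal W$ is not selective. For a vector $\sigma$, we write $\sigma(S)=\sum_{j\in S}\sigma_j$.

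### 4.1 Structure of Attention Classes

Excluding each pattern gives a quantitative property. The four lemmas below are proved in Appendix C. The first bounds the total sensitivity of a set of keys.

**Lemma 1.** *There is a constant $C=C(\mathcal W)\ge1$ such that $\sum_j\max_iW_{ij}\le C$ for every $W\in\mathcal W$ whose row sums are at most $1$.*

Call two rows *$\gamma$-separated* if their $\ell_\infty$ distance is at least $\gamma$. Let $P(\gamma,t)$ be the largest number of pairwise $\gamma$-separated rows in a matrix of $\mathcal W$ with $t$ columns and entries in $[0,1]$.

**Lemma 2.** *If $\mathcal W$ is not universal, then $\ln P(\gamma,t)=o(t)$ for every $\gamma>0$.*

**Lemma 3.** *If $\mathcal W$ does not compare, then $\sup_tP(\gamma,t)<\infty$ for every $\gamma>0$.*

For $\gamma\in(0,1)$, choose an integer $t=t(\gamma)$ with

$$1+\ln\min\{n,P(\gamma,t)\}\le\gamma^2t.\tag{2}$$

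In Types I and II, Lemma 2 lets us take $t$ independent of $n$. In Type III we take $t=\lceil(1+\ln n)/\gamma^2\rceil$. This is the only difference between the algorithms for parts 2 and 3.

**Lemma 4.** *Let $A\in\mathcal W$ have at most $n$ rows and column maxima $\sigma_j$. Let $\tilde v_j$ be Euclidean vectors of norm at most $\sqrt2$. Let $Y_j\ge0$ be independent random variables, each of which is constant or satisfies $\sigma_jY_j\le1/t$. If $\sum_j\sigma_j\mathbb EY_j\le M$, then*

$$\mathbb E\max_i\Big\lVert\sum_j(Y_j-\mathbb EY_j)A_{ij}\tilde v_j\Big\rVert\le10\gamma(1+M).$$

### 4.2 Phase One (Sketching)

Fix scores $W\in\mathcal W$ and values $v_j$. Put $\tilde v_j=(1,v_j)$ and $G_i(x)=\sum_jx_jW_{ij}\tilde v_j$. This vector lists the denominator and numerator of $\mathrm{Att}_i(x)$. For $\eta<1$, say that $x$ is *$\eta$-close* to $y$ if

$$\lVert G_i(x)-G_i(y)\rVert\le\eta Z_i(y)\quad\text{for all }i\in[n].$$

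In that case,

$$|Z_i(x)-Z_i(y)|\le\eta Z_i(y),\qquad\lVert\mathrm{Att}_i(x)-\mathrm{Att}_i(y)\rVert\le2\eta.\tag{3}$$

For the second bound, both outputs vanish if $Z_i(y)=0$. Otherwise, writing $N_i$ for the numerator, their difference is

$$\frac{N_i(x)-N_i(y)}{Z_i(y)}+\mathrm{Att}_i(x)\,\frac{Z_i(y)-Z_i(x)}{Z_i(y)}.$$

**Lemma 5.** *Suppose $60\gamma(1+C)\le\eta<1$. Every set $S$ with $|S|\le k$ is $\eta$-close to some $y\in\{0,\dots,k\}^n$ with at most $9Ct$ non-zero entries.*

*Proof.* Restrict $W$ to the columns in $S$, and scale each non-zero row to sum to one. By Lemma 1, the column maxima satisfy $\sigma(S)\le C$. Let

$$m_j=\max\{1,\min\{k,\lfloor1/(t\sigma_j)\rfloor\}\},$$

with $m_j=k$ if $\sigma_j=0$. Independently for $j\in S$, put $y_j=m_j$ with probability $1/m_j$. All other entries of $y$ are zero.

Since $1/m_j\le1/k+2t\sigma_j$, the expected support size is at most $1+2Ct\le3Ct$. Each $y_j$ with $j\in S$ has mean one, and is constant or satisfies $\sigma_jy_j\le1/t$. By Lemma 4 and Markov's inequality, some outcome has support size at most $9Ct$ and satisfies

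$$\lVert G_i(y)-G_i(S)\rVert\le30\gamma(1+C)Z_i(S)\le\tfrac\eta2Z_i(S)\quad\text{for all }i.$$

This gives $Z_i(S)\le2Z_i(y)$, and the claim follows. ∎

A vector $y$ also tells us how influential each item in the catalog can be. Let $A_{ij}=W_{ij}/Z_i(y)$, with a zero row when $Z_i(y)=0$, so that $A\in\mathcal W$. The *influence* of item $j$ is $\sigma_j=\max_iA_{ij}$. Call $j$ *blocked* if $W_{ij}>0$ for some $i$ with $Z_i(y)=0$. By (3) and Lemma 1,

$$S\text{ is $\eta$-close to }y\quad\Longrightarrow\quad S\text{ has no blocked item and }\sigma(S)\le2C.\tag{4}$$

We now pass to several layers. A *sketch* is a list $\mathbf y=(y^1,\dots,y^L)$ of non-negative vectors. Running (1) with $y^\ell$ in place of $S$ in layer $\ell$ produces *predicted* scores $\hat W^\ell\in\mathcal W$, values $\hat v^\ell$ and states $\hat h^\ell$. The predicted rewards are $r_i=f_i(u^\top\hat h_i^L)$.

Say that $x$ *$\eta$-fits* $\mathbf y$ if, for each $\ell$, it is $\eta$-close to $y^\ell$ with respect to $(\hat W^\ell,\hat v^\ell)$. Because this definition uses the predicted scores and values, it is a convex condition on $x$ at every depth. It nevertheless controls the true network.

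**Lemma 6.** *Let $\Gamma=(2\Lambda)^{2L+1}$. If $S$ $\eta$-fits $\mathbf y$, then*

$$e^{-\Gamma\eta}\,r(S)\le F_u(S)\le e^{\Gamma\eta}\,r(S).$$

*Proof.* Let $e_\ell=\max_i\lVert h_i^\ell(S)-\hat h_i^\ell\rVert$, so that $e_0=0$. In layer $\ell$, the true and predicted scores have the same zeros. Elsewhere their logarithms differ by at most $2\Lambda e_{\ell-1}$.

Perturbing the log-weights of a probability vector by $\Delta$ moves it by at most $\lVert\Delta\rVert_\infty$ in $\ell_1$. Indeed, along the linear interpolation of the log-weights, its speed is $\mathbb E|\Delta-\mathbb E\Delta|\le\lVert\Delta\rVert_\infty$. The values differ by at most $\Lambda e_{\ell-1}$. Together with (3), this shows that the true and predicted attention outputs differ by at most $3\Lambda e_{\ell-1}+2\eta$.

Hence $e_\ell\le4\Lambda^2e_{\ell-1}+2\Lambda\eta$, which gives $e_L\le2\eta(2\Lambda)^{2L}$. The claim follows because the rewards are $\Lambda$-log-Lipschitz. ∎

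### 4.3 Phase Two (Ranking)

Set

$$\eta=\frac{\epsilon}{160\Gamma},\qquad M=2CL,\qquad\gamma=\frac{\eta^2}{10L(1+M)},\qquad t=t(\gamma).$$

These parameters satisfy the hypothesis of Lemma 5. For a sketch $\mathbf y$, let $\sigma_j$ be the sum of the influences of $j$ over all layers. Call $j$ blocked if it is blocked in some layer. Call it *heavy* if $\sigma_j>1/t$, and *light* otherwise. For $H\subseteq[n]$, consider the program

$$\begin{aligned}\mathsf P(\mathbf y,H):\quad\max\ &r^\top x\\ \text{s.t. }&x\in[0,1]^n,\quad\textstyle\sum_jx_j\le k,\quad\sigma^\top x\le M,\\ &x_j=1\text{ for }j\in H,\\ &x_j=0\text{ for blocked }j\text{ and for heavy }j\notin H,\\ &x\ \eta\text{-fits }\mathbf y.\end{aligned}$$

The last line consists of Euclidean-ball constraints. Ben-Tal and Nemirovski (2001) construct a polynomial-size linear system whose projection lies between the unit ball and the ball of radius $2$. Substituting it yields a linear relaxation of $\mathsf P(\mathbf y,H)$, all of whose solutions $2\eta$-fit $\mathbf y$.

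**Algorithm 1.**

1. Enumerate all sketches in which each $y^\ell\in\{0,\dots,k\}^n$ has at most $9Ct$ non-zero entries.
2. For each sketch, enumerate all $H$ with $|H|\le\min\{k,Mt+\eta^{-3}\}$. Make $H$ a candidate.
3. If the relaxation of $\mathsf P(\mathbf y,H)$ is feasible, let $x$ be an optimal solution. Form a second candidate $X$ by adding to $H$ each other item $j$, independently with probability $(1-\eta)x_j$.
4. Keep a candidate if it has at most $k$ items and $6\eta$-fits its sketch. Return the kept candidate with the largest predicted reward.

**Proposition 6.** *Algorithm 1 runs in time $n^{O(Mt)}\mathrm{poly}(d)$. With probability at least $19/20$, its output has value at least $(1-\epsilon)\mathrm{OPT}$. This remains true if each $u^\top\hat h_i^L$ is replaced by a fixed estimate with error at most $2\eta$.*

*Proof.* There are at most $(nk+1)^{9CLt}$ sketches. Since $\eta^{-3}\le\gamma^{-2}\le t$, there are $n^{O(Mt)}$ sets $H$. This gives the running time.

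Let $S^*$ be optimal. The pair $(\hat W^\ell,\hat v^\ell)$ depends only on $y^1,\dots,y^{\ell-1}$. We may therefore apply Lemma 5 layer by layer to obtain an enumerated sketch $\mathbf y$ that $S^*$ $\eta$-fits. We claim that, for this sketch, the best kept candidate has expected predicted reward at least $(1-3\eta)r(S^*)$, counting zero if none is kept.

If $|S^*|\le Mt+\eta^{-3}$, then $S^*$ itself is kept. Otherwise let $H$ consist of the heavy items of $S^*$. By (4), we have $\sigma(S^*)\le M$. So $|H|\le Mt$, the remaining budget $k'=k-|H|$ exceeds $\eta^{-3}$, and $S^*$ is feasible for $\mathsf P(\mathbf y,H)$. In particular, $r^\top x\ge r(S^*)$.

*Fit.* Let $x'=\mathbb EX$. In every layer,

$$\lVert G_i(x')-G_i(x)\rVert\le\sqrt2\,\eta Z_i(x)\le2\eta Z_i(y^\ell).$$

Only light items are random, so Lemma 4 gives

$$\mathbb E\sum_{\ell=1}^L\max_i\frac{\lVert G_i(X)-G_i(x')\rVert}{Z_i(y^\ell)}\le10L\gamma(1+M)=\eta^2.$$

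Rows with $Z_i(y^\ell)=0$ can be omitted, because no blocked item is used. Thus $X$ $5\eta$-fits $\mathbf y$ with probability at least $1-\eta$.

*Size.* The number of light items in $X$ has mean at most $(1-\eta)k'$ and variance at most $k'$. By Chebyshev's inequality, $\Pr[|X|\ge k]\le1/(\eta^2k')\le\eta$.

*Reward.* With probability at least $1-2\eta$, the set $X$ has at most $k-1$ items and $5\eta$-fits $\mathbf y$. On this event, $X\cup\{j\}$ would be kept for every $j$ with $x_j>0$, since one light item changes the fit by at most $\sqrt2/t\le\eta$. The law of $X\cup\{j\}$ is the law of $X$ given $j\in X$. Therefore

$$\mathbb E\big[r(X)\mathbf 1\{X\text{ kept}\}\big]=\sum_jr_j\Pr[j\in X,\ X\text{ kept}]\ge(1-\eta)(1-2\eta)\,r^\top x,$$

which proves the claim.

Now apply Lemma 6 to $S^*$ and to the output $S$, each with its own sketch. This loses a factor $e^{-7\Gamma\eta}$. Using estimated inner products loses at most a further $e^{-4\Lambda\eta}$. Hence

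$$\mathbb EF_u(S)\ge(1-3\eta)\,e^{-(7\Gamma+4\Lambda)\eta}\,\mathrm{OPT}\ge(1-8\Gamma\eta)\,\mathrm{OPT}=\Big(1-\frac{\epsilon}{20}\Big)\mathrm{OPT}.$$

Markov's inequality, applied to $\mathrm{OPT}-F_u(S)\ge0$, completes the proof. ∎

### 4.4 Completing the Proof

Proposition 6 gives the algorithms in parts 2 and 3 of Theorem 1. To serve users in real time, observe that the predicted states do not depend on $u$. Let $\mathcal P$ be the set of all $\hat h_i^L$ over all enumerated sketches, so that $|\mathcal P|\le n^{O(t)}$. Algorithm 1 uses $u$ only through its inner products with $\mathcal P$.

Draw a Gaussian Johnson–Lindenstrauss matrix $\Pi$ with $m=O(t\log n)$ rows. For each fixed $u$, with probability at least $19/20$,

$$\lVert\Pi u\rVert\le2,\qquad\lVert\Pi p\rVert\le2,\qquad|(\Pi u)^\top\Pi p-u^\top p|\le\eta\quad\text{for all }p\in\mathcal P.$$

By a volume bound, the grid $(\eta/\sqrt m)\mathbb Z^m$ has at most $(17/\eta)^m=n^{O(t)}$ points of norm at most $3$. For each such point $z$, run Algorithm 1 with the estimates $z^\top\Pi p$, and store the output in a trie indexed by $z$.

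When a user arrives, compute $\Pi u$, round it to the nearest grid point, and return the stored set (or $\emptyset$ if there is none). This takes time $O(md+k)$. Rounding moves $\Pi u$ by at most $\eta/2$, so on the event above every estimate has error at most $2\eta$. By Proposition 6, the overall success probability is at least $9/10$. Substituting $t=O(1)$ or $t=O(\log n)$ gives the stated bounds.

For part 1, Lemma 3 allows a cheaper enumeration. We guess items only to constant accuracy, and reach accuracy $\epsilon$ by guessing a bounded list of numbers. Appendix D gives the proof, which completes Theorem 1. ∎

## 5. Conclusion

For regular transformers of fixed depth, real-time personalization is possible exactly when the attention mechanism is neither selective nor universal. The same patterns, together with comparison, separate four levels of approximability.

Our algorithms establish these boundaries and are not meant for deployment. Their constants are large, and for a general class they are not explicit. Three questions remain open here: the classification for ordered recommendations with positional encodings, the boundaries among the first three types without biases, and whether Proposition 2 holds with non-decreasing rewards and no feed-forward block.

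## Appendix A. Proofs in Section 2.1

*Proof of Proposition 1.*

**Linear attention.** Every member of the class has rank at most $d_{kq}$, while an $m\times m$ comparison matrix has rank at least $m-1$. With unrestricted dimension, $q_i=k_i=e_i$ gives the identity.

**Softmax.** Scaling the rows and columns of $(\exp(2\lambda ij))$ gives $(\exp(-\lambda(i-j)^2))$, which tends to the identity as $\lambda\to\infty$.

The remaining two kernels take values in a fixed interval $[1/\theta,\theta]$. By compactness, every member of their classes has the form $W_{ij}=\alpha_i\beta_jK_{ij}$, where $\alpha,\beta\ge0$ and $K$ is a limit of kernel matrices. Thus every $2\times2$ submatrix satisfies $W_{11}W_{22}\le\theta^4W_{12}W_{21}$. This excludes identity matrices, and also every pattern of Definition 2 with $ab=0$.

A universal class contains the following matrix $U$. Its rows are indexed by the subsets $i\subseteq[m]$ and its columns by $j\in\{0,\dots,m\}$. The entry $U_{ij}$ is $b$ if $j\in i$ and $a$ otherwise.

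**Bounded-norm softmax.** For a matrix of a given size, the vectors can be taken in a fixed finite dimension. So $K$ is itself a kernel matrix. If $d_{kq}$ is fixed, the entrywise logarithm of a positive member has rank at most $d_{kq}+2$, and the class does not compare.

With unrestricted dimension, $q_i=k_i=Re_i$ gives the equality pattern. Suppose $U$ belongs to the class. Cancelling the row and column factors gives

$$(q_i-q_\emptyset)^\top(k_j-k_0)=\ln(b/a)\,\mathbf 1\{j\in i\}.$$

Draw independent uniform signs $\xi_1,\dots,\xi_m$ and take $i=\{j:\xi_j=1\}$. Then

$$|\ln(b/a)|\,\frac m2\le2R\,\mathbb E\Big\lVert\sum_j\xi_j(k_j-k_0)\Big\rVert\le4R^2\sqrt m,$$

which fails for large $m$.

**Soft-capped softmax.** With unrestricted dimension, take $k_j=e_j$ and $q_i\in\{-\lambda,\lambda\}^m$, and let $\lambda\to\infty$. This gives every matrix over $\{e^{-c},e^c\}$. In dimension two, $q_i=\lambda(i+\frac12,1)$ and $k_j=(1,-j)$ give the order pattern.

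It remains to exclude $U$ for fixed $d_{kq}$ and large $m$. If $U_{ij}=\alpha_i\beta_jK_{ij}$, then for any two rows, some ratio $K_{ij}/K_{i0}$ differs between them by the factor $b/a$. So some kernel matrix has $2^m$ rows that are pairwise $\gamma$-separated, with $\gamma>0$ independent of $m$. The kernel is monotone in $q^\top k_j$. Hence a row, rounded to multiples of $\gamma/2$, is determined by the position of $q$ relative to $O(m)$ hyperplanes. There are only $O(m^{d_{kq}})$ such positions, a contradiction. ∎

## Appendix B. Proofs in Section 2.4

Every instance below has one layer, constant scores, values in $\{0,1\}$, $\Phi_i(h,z)=z$ and $u=1$. We write $z_i=\mathrm{Att}_i(S)$. Items of value $1$ are called *anchors*.

*Proof of Proposition 2.* Let $(a,b,\sim)$ be a comparison pattern of $\mathcal W$. If $a=0$, its matrices are triangular with positive diagonal, so $\mathcal W$ is selective by the first paragraph of the proof of Lemma 1. Hence $a>0$, and we scale to $a=1$ and $b\ne1$.

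We reduce from $\kappa$-Clique in a loopless graph on $[m]$. Under ETH, there is no $c$ for which this problem can be solved in time $O_\kappa(m^c)$ for every $\kappa$ (Chen et al. 2006).

**Items.** Each item has a query label and a key label. There is one anchor, with query $0$ and key $m+2$. The other items have value $0$ and come in $J=2\kappa+\binom\kappa2$ colors:

| Color | One item for each | Query | Key |
|---|---|---|---|
| $p^-$, for $p\in[\kappa]$ | vertex $x$ | $x+1$ | $x$ |
| $p^+$, for $p\in[\kappa]$ | vertex $x$ | $x$ | $x+1$ |
| $(p,q)$, for $p<q$ | ordered adjacent pair $(x,x')$ | $x$ | $x'+1$ |

Number the colors $1,\dots,J$. An item of color $c$ has weight $\omega_j=(J+1)^c$, and the anchor has weight $1$. Let $W_{ij}=b\,\omega_j$ if $\mathrm{key}_j\sim\mathrm{query}_i$, and $W_{ij}=\omega_j$ otherwise. Then $W\in\mathcal W$. Set $k=J+1$.

If the anchor is absent, every $z_i$ is zero. If it is present, then

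$$z_i=\frac1{\omega(S)+(b-1)\,\omega(S_i)},\qquad S_i=\{j\in S:\mathrm{key}_j\sim\mathrm{query}_i\}.$$

The anchor lies in no $S_i$, and its own set $S_i$ is empty.

**Rewards.** Let $\Omega=\sum_{c=0}^J(J+1)^c$. Item $i$ has a finite target set $\Theta_i\subset(0,1]$ and reward $f_i(z)=\exp(-\mathrm{dist}(z,\Theta_i))$. The anchor's only target is $1/\Omega$. The targets of any other item are the numbers

$$\Big(\Omega+(b-1)\sum_{c\in D}(J+1)^c\Big)^{-1},$$

where $D$ ranges over the sets of colors that pass the item's test:

- For color $p^-$, the set $D$ contains $p^+$ and every $(o,p)$ with $o<p$.
- For color $p^+$, it contains $p^-$ and no $(o,p)$.
- For color $(p,q)$, it contains $p^-$ but not $p^+$.

**Correctness.** Given a clique $x_1,\dots,x_\kappa$, the anchor and the corresponding item of each color all meet their targets. So $\mathrm{OPT}=k$.

Conversely, suppose $F_u(S)=k$. Then $S$ has $k$ items and each meets a target. The anchor is present and $\omega(S)=\Omega$. By uniqueness of base-$(J+1)$ expansions, $S$ has exactly one item of each color. For the same reason, $z_i$ determines the set of colors in $S_i$, so this set passes the test of $i$.

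Let the items of colors $p^-$ and $p^+$ come from vertices $x$ and $x'$. Their tests give $x'+1\sim x+1$ and $x\sim x'$, so $x=x'$. Call this vertex $x_p$.

Now let the item of color $(p,q)$ come from $(x,x')$. Its test gives $x_p\sim x$ and $x_p+1\not\sim x$, so $x=x_p$. The tests of $q^-$ and $q^+$ give $x'+1\sim x_q+1$ and $x'+1\not\sim x_q$, so $x'=x_q$. These deductions hold for both relations. Hence $x_1,\dots,x_\kappa$ is a clique.

Finally, all outputs on feasible sets, and all targets, lie in a finite set that depends only on $\kappa$ and $b$. So if there is no clique, then $\mathrm{OPT}<(1-\epsilon)k$ for some $\epsilon=\epsilon(\kappa,b)>0$. The instance has $O(\kappa^2m^2)$ items, which proves the proposition. ∎

*Proof of Proposition 3.* Neither value of the universal pattern is zero, since $\mathcal W$ is not selective. After scaling, $\mathcal W$ contains every matrix over $\{1,\rho\}$ for some $\rho>1$.

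We use the following consequence of Theorem 1.3 of Braverman et al. (2017), whose reduction is deterministic. For some $\alpha>0$, under ETH it takes time $m^{\tilde\Omega(\log m)}$ to distinguish, given an $m$-vertex graph and a large integer $\kappa$, between two cases:

1. The graph has a $\kappa$-clique.
2. Every set of $\kappa$ vertices contains at least $\alpha\kappa^2$ ordered pairs of distinct non-adjacent vertices.

Make each vertex an item with value $0$ and reward $f(z)=\exp(\min\{z-\frac12,0\})$. Between vertices, let $W_{ij}=\rho$ if they are distinct and non-adjacent, and $W_{ij}=1$ otherwise. Add an anchor with constant reward $\kappa$. Give it a row and a column of ones, and then multiply its column by $\kappa$. Set $k=\kappa+1$.

If $S$ consists of the anchor and a vertex set $T$, then for $i\in T$,

$$z_i=\frac{\kappa}{\kappa+|T|+(\rho-1)D_i},$$

where $D_i$ counts the other vertices of $T$ not adjacent to $i$. In case 1, this gives $\mathrm{OPT}\ge2\kappa$.

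In case 2, let $\beta=\min\{\alpha/4,(\rho-1)\alpha/8\}$. A set without the anchor earns at most $\kappa+1$. A set with the anchor and $|T|\le(1-\beta)\kappa$ earns at most $(2-\beta)\kappa$. Otherwise, extending $T$ to $\kappa$ vertices shows that

$$\sum_{i\in T}D_i\ge(\alpha-2\beta)\kappa^2\ge\alpha\kappa^2/2.$$

So at least $\alpha\kappa/4$ vertices of $T$ have $D_i\ge\alpha\kappa/4$. Each of them has $z_i\le1/(2+\beta)$, and hence a reward below $1$ by a positive constant. In all cases, $\mathrm{OPT}\le(2-\Omega(1))\kappa$. ∎

*Proof of Proposition 4.* We reduce from maximum directed cut. For some $\alpha>0$, the following is NP-hard (Håstad 2001). Given a loopless digraph with $m$ arcs and an integer $\kappa\in[m/4,m]$, decide whether some directed cut has at least $\kappa$ arcs or every directed cut has at most $(1-\alpha)\kappa$.

For each vertex $p$ of out-degree $d_p\ge1$, create an anchor with query and key label $p$ and constant reward $2d_p$. For each arc $(p,q)$, create an item with query $p$, key $q$, value $0$ and reward $e^{z-1}$. Let $W_{ij}=1$ if $\mathrm{query}_i=\mathrm{key}_j$, and $W_{ij}=0$ otherwise. This matrix arises from an identity matrix by (C1). The budget is $\kappa$ plus the number of anchors.

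Take all anchors and $\kappa$ arcs of a directed cut. Each arc attends only to the anchor of its tail, so the total reward is $2m+\kappa$.

Now suppose every directed cut has at most $(1-\alpha)\kappa$ arcs. Let $S$ be feasible, and let $D$ be the total out-degree of the anchors it omits. Then $S$ has at most $\kappa+D$ arcs, and at most $D$ of them lack the anchor of their tail.

Any other selected arc has $z_i\le1/2$, unless its tail is the head of no selected arc. The selected arcs with this last property lie in one directed cut. Therefore

$$\begin{aligned}F_u(S)&\le2(m-D)+e^{-1/2}(\kappa+D)+(1-e^{-1/2})\big((1-\alpha)\kappa+D\big)\\&\le2m+\kappa-\alpha(1-e^{-1/2})\kappa.\end{aligned}$$

Since $\kappa\ge m/4$, the gap is a constant factor. ∎

This last proof uses no biases. It also evaluates attention only where the denominator is at least one, so it survives perturbing the scores by $o(1/n)$. In particular, it applies to ordinary softmax in dimension two, with $q_i=\lambda(2i,-1)$, $k_j=(j,j^2)$ and $\lambda=2\ln n$.

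## Appendix C. Proofs in Section 4.1

*Proof of Lemma 1.* If $\mathcal W$ contains a lower-triangular $m\times m$ matrix $U$ with unit diagonal, then it contains $(\lambda^{i-j}U_{ij})$ for all $\lambda>0$. Letting $\lambda\to0$ shows that it contains $I_m$.

Choose $m$ with $I_m\notin\mathcal W$. By compactness and (C3), there is $\delta\in(0,1)$ such that no $m\times m$ member of $\mathcal W$ has entries in $[0,1]$, unit diagonal, and all entries above the diagonal at most $\delta$.

Given $W$, discard its zero columns. Let $\sigma_j=\max_iW_{ij}$ and $B_{ij}=W_{ij}/\sigma_j$. While columns remain, pick a remaining column $j$ and a row $i$ with $B_{ij}=1$. Then delete every column $j'$ with $B_{ij'}>\delta$, including $j$ itself.

A deleted column satisfies $\sigma_{j'}<W_{ij'}/\delta$. So each round deletes columns whose maxima sum to at most $1/\delta$. If there were $m$ rounds, the picked rows and columns of $B$ would form an excluded matrix. Hence $C=m/\delta$ suffices. ∎

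*Proof of Lemma 2.* The counting step follows Alon et al. (1997). Suppose that $P(\gamma,t)\ge e^{ct}$ for some $c>0$ and infinitely many $t$. Fix an integer $m\ge2/\gamma$. Round the entries of $P(\gamma,t)$ separated rows down to multiples of $1/m$. The rows remain $\gamma/2$-separated.

A *test* is a triple $(j,a,b)$, where $j$ is a column and $a,b$ are grid values with $b-a\ge\gamma/2$. There are at most $D=tm^2$ tests. A set $H$ of rows *shatters* a set of tests in distinct columns if every choice of one value per test is realized by a row of $H$. Let $s(H)$ count the shattered sets, including the empty one.

If $|H|\ge2$, form at least $|H|/3$ disjoint pairs of rows. For some test $(j,a,b)$, at least $|H|/(3D)$ pairs take the values $a$ and $b$ in column $j$. Let $H_a$ and $H_b$ be the sets of rows taking these values.

Neither $H_a$ nor $H_b$ shatters a set involving column $j$. If both shatter the same set, then $H$ also shatters its extension by $(j,a,b)$. Thus $s(H)\ge s(H_a)+s(H_b)$. By induction, $|H|\ge(3D)^r$ implies $s(H)\ge2^r$.

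Our rows therefore shatter $2^{\Omega(t/\log t)}$ sets, which exceeds $(D+1)^{m^3}$ for suitable large $t$. So some shattered set has at least $m^3$ tests. Among these, $m$ share the same pair of values $(a_m,b_m)$.

It follows that every matrix over $\{a_m,b_m\}$ with at most $m$ columns is entrywise within $1/m$ of a member of $\mathcal W$. Along a subsequence, $(a_m,b_m)\to(a,b)$ with $b-a\ge\gamma/2$. By (C3), $\mathcal W$ is universal. ∎

*Proof of Lemma 3.* Suppose there are arbitrarily large sets of $\gamma$-separated rows. Fix $m\ge2/\gamma$ and round as above. For rows $i<i'$, choose a column $c(i,i')$ in which they differ by at least $\gamma/2$. Color each triple $i<i'<i''$ by the rounded entries in the four positions

$$(i,c(i',i'')),\quad(i,c(i,i')),\quad(i',c(i,i')),\quad(i'',c(i,i')).$$

Ramsey's theorem gives $2m+1$ rows whose triples all have the same color $(\alpha,\beta,\beta',\alpha')$, where $|\beta-\beta'|\ge\gamma/2$. Renumber these rows $1,\dots,2m+1$. For $j\le m$, column $c(2j-1,2j)$ has $\beta$ in row $2j-1$, $\beta'$ in row $2j$, $\alpha$ in all earlier rows and $\alpha'$ in all later rows.

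Let $m\to\infty$ along a subsequence on which the four values converge. By (C3), the limiting pattern belongs to $\mathcal W$ in every size. Its odd rows form a matrix with $\alpha$ above the diagonal, $\beta$ on it and $\alpha'$ below it. Its even rows form the same matrix with diagonal $\beta'$.

If $\alpha=\alpha'$, one of these two matrices is an equality pattern, because $\beta\ne\beta'$. If $\alpha\ne\alpha'$, the even rows and odd columns of either matrix form an order pattern. In both cases, $\mathcal W$ compares. ∎

*Proof of Lemma 4.* Discard zero columns and constant variables. Put $B_{ij}=A_{ij}/\sigma_j$ and $c_j=\sigma_jY_j\in[0,1/t]$. By symmetrization, the expectation in question is at most

$$2\,\mathbb E\max_i\Big\lVert\sum_j\xi_jc_jB_{ij}\tilde v_j\Big\rVert,$$

where the $\xi_j$ are independent uniform signs.

First consider a block of $t$ columns, with every coefficient $c_j$ replaced by one. On this block, the rows of $B$ have an $\ell_\infty$ $\gamma$-net of size $\nu\le\min\{n,P(\gamma,t)\}$.

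For a fixed row, the norm $R$ of the signed sum has mean at most $\sqrt{2t}$. Flipping one sign changes it by at most $2\sqrt2$, so the bounded differences inequality gives $\mathbb Ee^{\lambda(R-\mathbb ER)}\le e^{\lambda^2t}$. By (2), the expected maximum over all rows is therefore at most

$$\sqrt{2t}+2\sqrt{t\ln\nu}+\sqrt2\,\gamma t\le5\gamma t.$$

As a function of the coefficients, this expected maximum is convex and invariant under sign changes. With the actual coefficients, it is thus at most $5\gamma t\max_jc_j$, the maximum being taken over the block.

Now condition on $Y$ and sort the columns by decreasing $c_j$. Cut them into blocks of $t$, padding the last block with repeated columns of coefficient zero. For the first block, $t\max_jc_j\le1$. For each later block, $t\max_jc_j$ is at most the sum of the coefficients in the preceding block. The total is at most $5\gamma(1+\sum_jc_j)$. Taking the expectation over $Y$ proves the lemma. ∎

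## Appendix D. Proof of Theorem 1, Part 1

Let $\mathcal W$ have Type I. Set $\delta=\epsilon/(8\Gamma)$ and $\eta=\delta/(2C+8)$. The algorithm tries every value of the guesses below, evaluates $F_u$ on each set it finds, and returns the best one. It suffices to analyze the guesses that are correct for an optimal set $S^*$.

Steps 1–3 are carried out for $\ell=1,\dots,L$ in turn. When they begin, $y^1,\dots,y^{\ell-1}$ are known, and hence so are $\hat W^\ell$ and $\hat v^\ell$.

**Step 1: Coarse Normalization.** Apply Lemma 5 with accuracy $1/2$, and guess a vector $\bar y$ to which $S^*$ is $\frac12$-close. There are at most $(nk+1)^{s_0}$ choices, where $s_0$ depends only on $\mathcal W$. Use $\bar y$ to define the matrix $A$, the influences $\sigma_j^\ell$ and the blocked items. By (3) and (4), $S^*$ has no blocked item, $\sigma^\ell(S^*)\le2C$ and $Z_i(S^*)\ge Z_i(\bar y)/2$.

**Step 2: Grouping of Items.** Put the unblocked items of influence zero in one group. For the other unblocked items, let $B_{ij}=A_{ij}/\sigma_j^\ell$. By Lemma 3, the rows of $B$ have an $\eta/10$-net of bounded size.

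Group these items by their entries in the net rows, rounded to multiples of $\eta/10$, and by their value vectors, using a partition of $\mathbb B_v$ into sets of diameter at most $\eta/2$. In total there are at most $T=T(\mathcal W,d_v,\eta)$ groups. Any two items $j,j'$ of positive influence in the same group satisfy

$$\lVert B_{ij}\tilde v_j-B_{ij'}\tilde v_{j'}\rVert\le\sqrt2\cdot\tfrac{3\eta}{10}+\tfrac\eta2\le\eta\quad\text{for all }i.$$

**Step 3: Discretization of Influence.** For each group $g$, guess the number $\mu_g$ obtained by rounding $\sigma^\ell(S^*\cap g)$ down to a multiple of $\eta/T$. If $\mu_g>0$, choose a representative $j_g\in g$ and set $y^\ell_{j_g}=\mu_g/\sigma^\ell_{j_g}$. All other entries of $y^\ell$ are zero.

Suppose a set $S$ has no blocked item and satisfies

$$|\sigma^\ell(S\cap g)-\mu_g|\le3\eta/T\quad\text{for all }g.\tag{5}$$

Then $\sigma^\ell(S)\le2C+3\eta$. Replacing each item by a representative of its group gives

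$$\lVert G_i(S)-G_i(y^\ell)\rVert\le\big(\eta(2C+3\eta)+3\sqrt2\,\eta\big)Z_i(\bar y)\le\delta Z_i(\bar y).$$

This applies in particular to $S^*$, so $Z_i(y^\ell)\ge(\frac12-\delta)Z_i(\bar y)\ge Z_i(\bar y)/4$. Every such $S$ is therefore $4\delta$-close to $y^\ell$.

**Step 4: Dynamic Programming.** The sketch and the predicted rewards $r$ are now fixed. Delete every item that is blocked in some layer. The $L$ groupings have a common refinement with at most $T^L$ cells.

Let $\tau=\eta/T^{L+1}$, and round each $\sigma_j^\ell$ down to a multiple $\bar\sigma_j^\ell$ of $\tau/k$. For each cell $E$ and each layer $\ell$, guess the integer $\lfloor\bar\sigma^\ell(S^*\cap E)/\tau\rfloor\le2C/\tau$.

We find a set $S$ that maximizes $r(S)$ among the sets of size at most $k$ with these same integers. Within a cell, a dynamic program records the number of chosen items and their $L$ rounded influence sums. It has at most $(k+1)(1+k+2Ck/\tau)^L$ states per item, and returns the best subset of each size. A second dynamic program divides the budget $k$ among the cells.

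The set $S^*$ is admissible, so $r(S)\ge r(S^*)$. In each cell and layer, the influences of $S$ and $S^*$ differ by at most $2\tau$. Summing over the cells of a group gives a difference of at most $2\eta/T$, so $S$ satisfies (5) in every layer. Both sets thus $4\delta$-fit the sketch, and Lemma 6 gives

$$F_u(S)\ge e^{-8\Gamma\delta}\,\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}.$$

**Runtime Analysis.** Step 1 contributes $(nk+1)^{s_0L}$ guesses. The number of guesses in Steps 3 and 4 depends only on $\mathcal W,L,\Lambda,d_v,\epsilon$. Up to a factor depending on the same parameters, each guess takes time $k^L\,\mathrm{poly}(n,d)$, with a polynomial of absolute degree. The total is $\varphi\cdot n^{cL}\mathrm{poly}(d)$, with $c$ depending only on $\mathcal W$. ∎

## Appendix E. Proof of Proposition 5

The proof of Proposition 4 uses no column scaling, which gives the first claim.

For the second, take $t=\lceil(1+\ln n)/\gamma^2\rceil$. The proof of Lemma 4 then works for any non-negative matrix with at most $n$ rows. The only other use of column scaling in Proposition 6 is through Lemma 1, which is applied to matrices with at most $k$ columns. We show that for such matrices, Lemma 1 holds with $C=O(\log(k+1))$.

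Choose $m$ with $I_m\notin\mathcal W$. By (C3), there is $\delta\in(0,1)$ such that no $m\times m$ member has unit diagonal and all other entries at most $\delta$. Let $W\in\mathcal W$ have at most $k$ columns and row sums at most one. Let column $j$ attain its maximum $\sigma_j$ in row $i(j)$.

Fix $p\le1/2$, and consider the $\nu$ columns with $\sigma_j\in(p,2p]$. For distinct such columns, draw an arc $j\to j'$ if $W_{i(j)j'}>\delta p$. Out-degrees are at most $1/(\delta p)$. By Turán's theorem, there is an independent set of size at least $\nu\delta p/3$.

On this set, dividing each row $i(j)$ by $\sigma_j$ gives a matrix with unit diagonal and all other entries at most $\delta$. Hence $\nu\delta p/3<m$, and the maxima of these $\nu$ columns sum to at most $6m/\delta$.

Columns with $\sigma_j\le1/k$ contribute at most $1$ in total, and $\lceil\log_2k\rceil$ dyadic ranges cover the rest. This proves the bound on $C$. Consequently $M=O(\log n)$ and $t=O(\log^3n)$. Algorithm 1 then runs in time $n^{O(Mt)}\mathrm{poly}(d)=n^{O(\log^4n)}\mathrm{poly}(d)$. ∎
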